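# A Short Proof of the Learning Theorem for Classification by Feature Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Şirin and Güvenir that *Classification by Feature Partitioning* (CFP) learns a concept from a small random sample. When every feature can classify the concept, no feature ever casts a wrong vote, so it is enough to follow one of them. The error of that feature is bounded by deleting examples at random. The resulting sample size is never larger than the original one and does not depend on the number of features. The same argument applies when only a majority of the features can classify. The original statement is partly informal, so a precise form is given, with examples showing why its conditions cannot be dropped.

## 1 Introduction

Exemplar-based algorithms have often been analyzed by showing that a large random sample has an example close to almost every instance [1]. Şirin and Güvenir [13] took this route for CFP, which stores labeled intervals on each of $n$ features and classifies by a vote. Let $0<\varepsilon,\gamma,\delta<1$ and $k=\lceil 1/\varepsilon\rceil$. Their Lemma 1 says that a sample of size

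$$m>\frac{k}{\gamma}\left(n\ln 2+\ln\frac{k}{\delta}\right) \tag{1}$$

forms a certain net with confidence $1-\delta$. Their main result, Theorem 1, concludes from a net on $\lceil (n+1)/2\rceil$ features that CFP learns the concept with confidence $1-\delta$, provided that the weights are equal and the generalization limits are at least $2\varepsilon$.

Two parts of this result are left informal in [13]. One is the meaning of "learn", for which the reader is pointed to Valiant [14]. The other is the standing assumption that each feature can classify on its own. Without such an assumption the theorem is false. The definitions in Section 3 are this paper's precise reading of these two points.

This paper proves the theorem for every distribution, all values of the parameters, and every sample size allowed by (1). The proof needs no net, no division of intervals into probable and improbable ones, and no sum over sets of features. It also supplies the step from the sample to the classification error, which is only sketched in [13].

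The next section recalls the algorithm. Section 3 proves the theorem from two short lemmas and then gives two supplements. Section 4 credits related work, Section 5 examines the assumptions, and Section 6 concludes.

## 2 The CFP Algorithm

On each feature $f$, CFP keeps closed intervals, called *partitions*, each labeled with a class. All other values are *undetermined*, and at the start there are no partitions. The feature has a generalization limit $D_f$. An example of class $C$ with value $v$ on $f$ is processed as follows.

1. If $v$ is in a partition of class $C$, the intervals do not change.
2. If $v$ is undetermined, a neighboring partition of class $C$ at distance at most $D_f$ is extended to $v$. If there is none, the partition $[v,v]$ of class $C$ is opened.
3. If $v$ is in a partition of another class, there is a *conflict*. That partition is cut at $v$, its pieces keep their class, and $[v,v]$ is inserted with class $C$.

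When both neighbors qualify in step 2, both are extended and they join. The proof in [13] relies on this rule, since it takes any two points of a class within distance $D_f$ to end up in one partition. The variant that extends just one neighbor is discussed in Section 5.

To classify an instance $x$, each feature votes for the class of the partition containing $x_f$, and is silent if $x_f$ is undetermined. The class with the most votes is returned. If all features are silent, there is no prediction. CFP also keeps counts to choose a vote at points of conflict, but they play no role below.

## 3 Theoretical Evaluation of the CFP

Let $\mu$ be any probability distribution on an instance space $X\subseteq[0,1]^n$. The space is divided into finitely many measurable classes, also called *concepts*. The sample $S$ consists of $m$ independent draws from $\mu$, each labeled with its class. Throughout, the feature weights are equal and $D_f\ge 2\varepsilon$ for every $f$. Note that $k\ge2$.

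**Definition.** A feature $f$ is *separating* if, whenever two instances $x,y$ of one class satisfy $0\le y_f-x_f\le D_f$, every instance $z$ with $x_f\le z_f\le y_f$ is of that class too.

Thus the projections of the classes are disjoint, and one generalization step cannot jump over another class. If the classes project into disjoint intervals, as in Figure 5 of [13], the feature is separating for every $D_f$.

**Definition.** Let $H$ be the set of instances that CFP assigns to $C$ after training. CFP *learns $C$ with error $\gamma$* if $H\subseteq C$ and $\mu(C\setminus H)\le\gamma$.

**Lemma 1.** A separating feature $f$ never votes for a wrong class. It votes for $C$ throughout the closed interval between any two examples of $C$ whose values on $f$ differ by at most $D_f$.

**Proof.** Until a conflict occurs, the ends of every partition are values of examples of its class. Each newly labeled stretch therefore lies between two values of one class, possibly equal, at distance at most $D_f$. By separation it contains no value of another class. Hence no conflict ever occurs, no label is withdrawn, and no vote is wrong.

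All examples with values in the given interval are of class $C$, and their values are labeled. It remains to consider two consecutive such values $u$ and $v$, where $u$ appeared first. When $v$ first appeared, either it lay in a partition, which then had to reach $u$, or step 2 extended the partition ending at $u$ to $v$. In both cases the stretch between them is labeled $C$. $\Box$

Cut $[0,1]$ into $N=\lceil k/2\rceil$ *cells* of length $1/N\le2\varepsilon$. Given a class $C$ and a feature $f$, take in each cell the closed interval from the smallest to the largest value of an example of $C$, if there is one. Call the union of these intervals the *span* of $(C,f)$. By Lemma 1, a separating feature votes for $C$ on the whole span.

Fix $r$ pairs $(C,f)$; the main theorem needs only one. Let $U(S)$ be the set of instances $x$ such that, for one of these pairs, $x$ is in $C$ and $x_f$ is outside the span. Two facts are immediate.

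- $U(S)$ contains no example of $S$.
- $U(S)$ is unchanged by deleting examples, provided that we keep one example for each end of each interval. These are at most $2Nr$ examples.

**Lemma 2.** For $0<p<1$ and $t>0$,

$$\Pr[\mu(U(S))>t]\le(1-p)^{-2Nr}e^{-ptm}.$$

**Proof.** We may assume $t<1$. Delete each example independently with probability $p$, and let $R$ be what remains. Let $E$ be the event that $U(R)=U(S)$ and $\mu(U(R))>t$. We estimate $\Pr[E]$ in two ways.

Given a sample $S$ with $\mu(U(S))>t$, the second fact shows that $E$ has probability at least $(1-p)^{2Nr}$.

Given instead $R$ and the deleted positions, the $j$ deleted examples are still independent draws from $\mu$. By the first fact, $E$ requires all of them to avoid the fixed set $U(R)$, which must have measure greater than $t$. This has probability at most $(1-t)^j$. Averaging over the $m$ independent deletions gives $(1-p+p(1-t))^m=(1-pt)^m$. Therefore

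$$(1-p)^{2Nr}\,\Pr[\mu(U(S))>t]\le\Pr[E]\le(1-pt)^m\le e^{-ptm}.\qquad\Box$$

**Theorem 1 (the learning theorem).** Let every feature be separating, and let $C$ be a concept. If

$$m>\frac{k}{\gamma}\ln\frac{2k}{\delta},$$

and in particular if (1) holds, then CFP learns $C$ with error $\gamma$, with confidence greater than $1-\delta$.

**Proof.** Use the single pair $(C,f)$, where $f$ is any feature. No vote is wrong, so $H\subseteq C$ and one vote is enough to decide. Hence $C\setminus H\subseteq U(S)$. Lemma 2 with $p=1/k$ gives

$$\Pr[\mu(C\setminus H)>\gamma]\le(1-1/k)^{-2N}e^{-\gamma m/k}\le 2k\,e^{-\gamma m/k}<\delta.$$

For the middle step, recall that $(1-1/k)^{-k}\le4$ for $k\ge2$. So $(1-1/k)^{-2N}$ is at most $4$ for even $k$, and at most $4\cdot\frac32=6$ for odd $k\ge3$. $\Box$

This completes the proof of the main theorem. The first supplement shows that a minority of the features may be arbitrary.

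**Theorem 2.** Let at least $\lceil(n+1)/2\rceil$ features be separating. Put $t=\gamma$, except that $t=4\gamma/3$ if $k=3$.

(a) Let $C$ be a concept and let (1) hold. With confidence greater than $1-\delta$, we have $\mu(C\setminus H)\le t$.

(b) Let there be $q$ classes, and let $m$ exceed $q$ times the right side of (1). With confidence greater than $1-\delta$, CFP gives the correct class to all instances outside a set of measure at most $t$.

**Proof.** Choose $h=\lceil n/2\rceil$ separating features. At most $h-1$ features are not separating, so an instance is classified correctly whenever all the chosen features vote on it.

Put $p=1/k$, except that $p=1/4$ if $k=3$. Then $pt=\gamma/k$ and $(1-p)^{-2N}\le4$. The inequality was noted above for even $k$. Its left side is $(4/3)^4$ for $k=3$, and at most $(5/4)^6$ for odd $k\ge5$.

For (a), pair $C$ with each chosen feature. By Lemma 2 the probability of failure is at most

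$$4^he^{-\gamma m/k}\le 2^nk\,e^{-\gamma m/k}<\delta.$$

For (b), pair every class with each chosen feature and use $p/q$ in place of $p$. Since $(1-p/q)^q\ge1-p$, the probability of failure is at most $4^he^{-\gamma m/(qk)}<\delta$. $\Box$

The second supplement recovers the net lemma of [13], on all $n$ features at once. It needs no assumption on the classes.

**Theorem 3.** Let $m>1+(nk\ln2+\ln(1/\delta))/\gamma$, which follows from (1) because $k\ln k>1$. With confidence greater than $1-\delta$, every $x$ outside a set of measure at most $\gamma$ has, for each feature $f$, an example $s$ with $|s_f-x_f|<\varepsilon$.

**Proof.** Consider the $n(k+1)$ slabs $\{x:\lfloor kx_f\rfloor=i\}$, where $0\le i\le k$. Fix the first example. There are $nk$ slabs that do not contain it, and they have at most $2^{nk}$ unions. The probability that the other examples all avoid some such union of measure greater than $\gamma$ is at most $2^{nk}e^{-\gamma(m-1)}<\delta$. If this does not happen, the union of the slabs containing no example has measure at most $\gamma$. Every other instance shares a slab with an example on each feature. $\Box$

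## 4 Related Work

This section compares the proof with earlier arguments and identifies the borrowed ideas.

**Covering Arguments:** The closest work is [13], which adapts the covering argument of Aha, Kibler and Albert [1]. The algorithm is also the subject of [9]. The proof in [13] sorts sub-intervals by probability, bounds the chance of missing a probable one, and combines the features through a binomial sum. That sum multiplies the failure probabilities of different features, which presumes independence. The proof above makes no use of independence between features.

**Sample Compression:** Describing a hypothesis by its extreme examples is familiar from the learning of rectangles [3]. Error bounds from descriptions by few examples are due to Littlestone and Warmuth [11]. The two facts before Lemma 2 say that the span is a *stable* compression scheme in the sense of Bousquet, Hanneke, Moran and Zhivotovskiy [4]; see also [10]. They prove a bound of the same order by cutting the sample into blocks. Related bounds appear in scenario optimization [5], where [7] uses a similar two-way estimate with a single deleted example.

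Lemma 2 is therefore not claimed as a new principle. Its proof is an instance of the random sampling method of Clarkson and Shor [6]. The contribution here is the reduction of CFP to this setting, with a deletion rate that recovers (1) for all parameters.

**Finite Classes:** The proof of Theorem 3 applies the Occam's razor argument of Blumer, Ehrenfeucht, Haussler and Warmuth [2] to unions of slabs. The quantity it controls is a version of the missing mass of a sample [8, 12].

## 5 Evaluation of the Assumptions

The following cases explain the reading of [13] adopted above.

**Separation:** Disjoint projections alone are not enough. Let $n=1$, let $\mu$ be uniform on $[0,1]$, and take $\varepsilon=1/2$ and $D_1=1$. The classes are $C=(1/3,2/3)$ and its complement. With probability $2/9$ the first two examples lie on opposite sides of $C$, and their partition covers $C$. Later examples of $C$ create only point partitions. On this event $\mu(C\setminus H)=1/3$, however large the sample is.

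**Sample Size:** The net property alone is not enough either. Let $\mu$ be uniform on $[0,\varepsilon/2]$, with one class. A single example is within $\varepsilon$ of every instance, yet CFP then labels only one point. The confidence in the theorem must therefore refer to a random sample of sufficient size, as in (1).

**Nets:** As in the proof given in [13], Theorem 3 treats $\gamma$ as the exceptional probability and lets the nearby example depend on the feature. One example cannot be required to serve all features. For the uniform distribution on the square, the covered measure would be at most $4\varepsilon^2m$. This tends to zero with $\varepsilon$ for the least $m$ satisfying (1).

**Extending One Neighbor:** Suppose that step 2 extends only one of two qualifying neighbors. The joining property used in [13] then fails, as the values $0,\,3\varepsilon,\,3\varepsilon/2$ show for $D_f=2\varepsilon$ and $\varepsilon\le1/3$. The exact bound (1) is not claimed for this variant, but it still learns, by the counting argument of [11].

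Indeed, the first paragraph of the proof of Lemma 1 is unaffected. By separation, a partition of class $C$ is opened only if no earlier example of $C$ is within $D_f$. Thus a feature has at most $N$ such partitions. Their union is described by the indices of the examples at their ends, and there are at most $(m+1)^{2N}$ descriptions.

Fix a description and let $m\ge 2N$. The probability that it leaves out a part of $C$ of measure greater than $\gamma$, yet covers all the other examples of $C$, is at most $(1-\gamma)^{m-2N}$. A union bound gives the conclusion of Theorem 1 from $O\big((k\ln(k/\gamma)+\ln(1/\delta))/\gamma\big)$ examples.

## 6 Conclusion

The learning theorem for CFP follows from two observations. A separating feature is either right or silent, and it is right on a span fixed by at most $k+1$ examples. Random deletion turns these into a bound on the classification error. The term $n\ln2$ in the original sample size is replaced by $\ln 2$, and a majority is needed only when some features can vote wrongly.
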